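# Composite minimization under power decay of curvature: optimal numbers of gradients and of Euclidean proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum $f+\Psi$ of two convex functions, using only a first-order oracle for $f$ and the Euclidean proximal oracle for $\Psi$. The curvature of $f$ is bounded on the whole space by a fixed matrix $H$, which is unknown to the method. If $\lambda_i(H)\le\Lambda i^{-\beta}$, then, after a logarithmic initial line search, $N$ calls of each oracle give accuracy $O_\beta(\Lambda R^2/N^{2+\beta})$, where $R$ is the distance to a solution. The case $\beta=0$ is the classical accelerated rate, and a bound on the trace gives $O(1/N^3)$. If the objective has a known strong convexity parameter $\mu\le L_f$, each halving of the error bound costs $O_\beta((\Lambda/\mu)^{1/(2+\beta)})$ calls of each oracle. For deterministic methods in dimension at least $4N+4$, the sublinear rate is optimal for each oracle separately, even if the other term is known completely. The results concern oracle complexity: every iteration solves two explicit convex problems, and the absolute constants are large.

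**Keywords:** convex optimization, composite objective, proximal oracle, complexity theory, optimal methods, inscribed ellipsoids, variable metric.

## 1 Introduction

**Motivation.** Consider the problem
$$\phi^*=\min_{x\in\mathbb R^n}\,[\,\phi(x)=f(x)+\Psi(x)\,],\tag{1.1}$$
where $\Psi$ is proper, closed and convex, and $f$ is convex on $\mathbb R^n$ with Lipschitz gradient. Let $L_f>0$ be the smallest Lipschitz constant, $x^*$ a solution, and $R=\|x_0-x^*\|$. Two oracles are available.

- The oracle of $f$ returns $f(x)$ and $\nabla f(x)$.
- The oracle of $\Psi$ returns $z=\operatorname{prox}_{\tau\Psi}(x)=\arg\min_z\{\Psi(z)+\frac1{2\tau}\|z-x\|^2\}$ and $\Psi(z)$. For $\tau=0$ it returns $\Psi(x)$.

Theorem 6 of Nesterov [14] gives the rate $O(L_fR^2/N^2)$ in this model, with an adaptive estimate of $L_f$. For $\mu$-strongly convex $\Psi$ it gives a linear rate governed by $\sqrt{L_f/\mu}$. The first rate is shared by FISTA [2], and its exact constant is attained by OptISTA [5]. An exactly optimal method for the strongly convex case appears in [17]. Thus a faster rate requires a finer description of $f$ than the number $L_f$.

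We call a matrix $H\succeq0$ a *curvature bound* of $f$ if
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\langle H(x-y),x-y\rangle,\qquad x,y\in\mathbb R^n.\tag{1.2}$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues; then $\lambda_1\ge L_f$. Our method is not given $H$, and its guarantees hold for all curvature bounds at once. If $\lambda_i\le\Lambda i^{-\beta}$, they take the form
$$\phi(x_N)-\phi^*\le C_\beta\,\frac{\Lambda R^2}{N^{2+\beta}},\tag{1.3}$$
where $N$ bounds the number of calls of **each** oracle and is at least twice the length of an initial line search. Here are three cases.

**1. No structure.** The matrix $H=L_fI$ always satisfies (1.2). So no new assumption is made, and $\beta=0$ recovers the rate of [14] up to an absolute constant.

**2. Regularized empirical risk.** Let $f(x)=\frac1m\sum_i g_i(\langle a_i,x\rangle)$ with $0\le g_i''\le1$ and $\|a_i\|\le1$. Then $H=\frac1m\sum_ia_ia_i^T$ has trace at most one, so $\lambda_i\le1/i$. We obtain the rate $O(R^2/N^3)$ for every $\Psi$ and in every dimension.

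**3. Constraints given by projections.** Let $\Psi$ be the indicator of a convex set about which nothing else is known. Under the same trace bound, $O((R^2/\epsilon)^{1/3})$ gradients and as many projections suffice, instead of $O((R^2/\epsilon)^{1/2})$.

Several earlier results go beyond $1/N^2$ by using more structure. For $\Psi=0$, Liu et al. [10] exploit eigenvalue decay for quadratic functions and for functions with Lipschitz Hessian. The quasi-Newton scheme [6] also needs a Lipschitz Hessian. Obozov and Gasnikov [15] determine the complexity for $\Psi=0$ and $H=LI$ in every dimension. On an $\ell_1$-ball, the methods of [11, 12] converge as $\tilde O(1/N^3)$; they know the feasible set and count only gradients.

The main difficulty in (1.3) is the number of calls of $\Psi$. Saving gradients calls for a non-Euclidean metric, but the proximal step in that metric is not available. Computing it by an inner loop multiplies the number of Euclidean steps. We never compute it. Instead, we run an accelerated scheme on a model of $\Psi$ built from earlier proximal points, and we add to this model the logarithmic volume of a dual ellipsoid. One proximal call then yields either a primal cut or a fixed decrease of the model problem. The volume term remains small because the proximal points follow a path with short increments.

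Some ingredients are known. The alternative between a descent and a cut comes from accelerated level methods [9] and is used in [11, 15]. Inscribed ellipsoids are due to Tarasov, Khachiyan and Erlikh [16]. Inner models with central dual points belong to column generation [3, 4]. Correcting a metric only after a failed test is an idea found in [7, 8]. To our knowledge, the volumetric model of Section 3 and the resulting bound for both oracles are new.

**Contents.** Section 2 collects three auxiliary facts. Section 3 introduces the model of $\Psi$. Section 4 presents a scheme that reduces the error of a strongly convex problem by a constant factor. In Section 5 we derive the complete method and the main result, Theorem 2. Section 6 gives lower bounds for each oracle.

**Notation.** We write $\|x\|_A=\langle Ax,x\rangle^{1/2}$, $\ln_+=\max\{\ln,0\}$, and $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$. Taking the norm Euclidean covers the metrics of [14] by a change of variables. The letter $C$ denotes absolute constants, and $C_\beta$ constants depending only on $\beta$. For a curvature bound $H$, put
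$$D(L)=\sum_{i=1}^n\ln_+\frac{\lambda_i}{L},\qquad \kappa(\nu)=1+\inf_{L>0}\Big\{\sqrt{L/\nu}+D(L)\Big\}.\tag{1.4}$$
The function $\kappa$ is nonincreasing, and $\kappa(\nu/t)\le\sqrt t\,\kappa(\nu)$ for $t\ge1$. Arithmetic is exact, and auxiliary problems that involve no oracle are solved exactly.

## 2 Ellipsoids and metrics

Let $d\in\{n,n+1\}$, and let $\Pi:\mathbb R^d\to\mathbb R^n$ keep the first $n$ coordinates. For $\Sigma\succ0$, put $\mathcal E(\zeta,\Sigma)=\zeta+\Sigma^{1/2}\mathcal B$, where $\mathcal B$ is the unit ball, and $S=\Pi\Sigma\Pi^T$. If $d=n+1$, there are unique $a\in\mathbb R^n$ and $h>0$ with
$$\Sigma=\begin{pmatrix}I&0\\a^T&1\end{pmatrix}\begin{pmatrix}S&0\\0&h^2\end{pmatrix}\begin{pmatrix}I&a\\0&1\end{pmatrix}.\tag{2.1}$$
Then $\det\Sigma=h^2\det S$, and the vertical chord through the center has half-length $h$.

Given $G\succ0$, call the ellipsoid *$G$-admissible* if $S\preceq G$. Any ellipsoid can be *clipped* to an admissible one. Replace the eigenvalues $\gamma_i$ of $G^{-1/2}SG^{-1/2}$ by $\min\{\gamma_i,1\}$, keeping $\zeta$, $a$ and $h$. The new ellipsoid lies inside the old one, and $\det\Sigma$ is divided by $\prod_i\max\{\gamma_i,1\}$.

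The first lemma is a dimension-free variant of the volume estimate of [16].

**Lemma 1.** *Let $q(\zeta)-\frac12\|\Pi\zeta\|^2_{G^{-1}}$ be convex, and let $J(\zeta,\Sigma)=q(\zeta)-\frac12\ln\det\Sigma$. Suppose that $(\zeta,\Sigma)$ minimizes $J$ over the $G$-admissible ellipsoids in a convex set $K$. Let $(\zeta',\Sigma')$ be another such ellipsoid, and put $\Delta J=J(\zeta',\Sigma')-J(\zeta,\Sigma)$. Then*
$$\Delta J\ge\tfrac14\|\Pi(\zeta'-\zeta)\|^2_{G^{-1}}.\tag{2.2}$$
*If some point of $\mathcal E(\zeta,\frac14\Sigma)$ is not interior to $\mathcal E(\zeta',\Sigma')$, then $\Delta J\ge\ln\frac{49}{48}>\frac1{50}$.*

**Proof:** Write $\Sigma=AA^T$, $\Sigma'=AY^2A^T$ with symmetric $Y\succ0$, and $\zeta'-\zeta=Ap$. Put $\theta=\|\Pi Ap\|^2_{G^{-1}}$ and $\bar\zeta=\frac12(\zeta+\zeta')$. Then
$$q(\bar\zeta)\le\tfrac12[q(\zeta)+q(\zeta')]-\tfrac\theta8.$$
We compare $(\zeta,\Sigma)$ with two ellipsoids centered at $\bar\zeta$.

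The first one is $\bar\zeta+\frac12A(I+Y)\mathcal B$. It lies in $K$ by convexity. It is admissible, since $G^{-1/2}\Pi A$ and $G^{-1/2}\Pi AY$ have norms at most one. Let $y_i$ be the eigenvalues of $Y$, and $y$ the smallest of them. Optimality of $(\zeta,\Sigma)$ gives
$$\Delta J\ge\frac\theta4+\sum_i\ln\frac{(1+y_i)^2}{4y_i}\ge\frac\theta4+\ln\frac{(1+y)^2}{4y}.\tag{2.3}$$
This proves (2.2).

The second one has the matrix $\Sigma''=A(Y+\frac14pp^T)A^T$. Fix a direction $s$ and put $b=A^Ts$. Let $\chi\ge0$ be the maximum of $\langle s,\cdot-\bar\zeta\rangle$ over the two given ellipsoids. Then
$$\|b\|\le\chi+\tfrac12\langle b,p\rangle,\qquad\|Yb\|\le\chi-\tfrac12\langle b,p\rangle.$$
Multiplying these inequalities, we get $\langle Yb,b\rangle+\frac14\langle b,p\rangle^2\le\chi^2$. Hence $\mathcal E(\bar\zeta,\Sigma'')$ lies in the convex hull of the two ellipsoids, and so in $K$.

By the Cauchy–Schwarz inequality, $\Pi AYA^T\Pi^T\preceq G$. Therefore at most one of the numbers $\gamma_i$ for $\Sigma''$ exceeds one, and it is at most $1+\theta/4$. Clipping thus increases $J$ by at most $\theta/8$, which is the gain in $q$. Since $\det\Sigma''=(\det\Sigma\det\Sigma')^{1/2}(1+\frac14\langle Y^{-1}p,p\rangle)$, optimality gives
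$$\Delta J\ge\ln\big(1+\tfrac14\langle Y^{-1}p,p\rangle\big).\tag{2.4}$$

The additional assumption means that $\|Y^{-1}(o-p)\|\ge1$ for some $o$ with $\|o\|\le\frac12$. If $y\le\frac34$, the claim follows from (2.3). Otherwise $\|Y^{-1}p\|\ge\frac13$, so $\langle Y^{-1}p,p\rangle\ge\frac1{12}$, and it follows from (2.4). □

The next estimate depends on the increments of a path, and not on its diameter.

**Lemma 2.** *For points $v_0,\dots,v_J$ and $\sigma>0$, let $\Gamma=I+\sigma^{-2}\sum_{i=1}^J(v_i-v_0)(v_i-v_0)^T$. Then*
$$\ln\det\Gamma\le J\ln2+\frac1{2\sigma^2}\sum_{i=1}^J\|v_i-v_{i-1}\|^2.$$

**Proof:** Let $W$ have the columns $w_i=(v_i-v_{i-1})/\sigma$, and let $U$ be the upper triangular $J\times J$ matrix of ones. Then $\Gamma=I+WUU^TW^T$. Since $\det U=1$,
$$\det\Gamma=\det(I+U^TW^TWU)=\det(U^{-T}U^{-1}+W^TW).$$
The columns of $U^{-1}$ have squared norms at most two. By Hadamard's inequality, $\det\Gamma\le\prod_i(2+\|w_i\|^2)$. □

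It remains to describe the "line search" for the metric. Let $M\succ0$ and $r=\nabla f(x)-\nabla f(y)$. We say that the pair $(x,y)$ is *consistent* with $M$ if
$$\tfrac12\|r\|^2_{M^{-1}}\le f(y)-\ell_x(y).\tag{2.5}$$
An inconsistent pair triggers the update
$$M:=M+rr^T/\|r\|^2_{M^{-1}}.\tag{2.6}$$

**Lemma 3.** *After $j$ updates (2.6), started from $M=LI$, we have $\det(M/L)=2^j$ and $j\le3D(L/4)$.*

**Proof:** Each update doubles the determinant. By convexity and (1.2), for all $t$ and $u$,
$$0\le(f-\ell_x)(y+tu)\le f(y)-\ell_x(y)-t\langle r,u\rangle+\tfrac{t^2}2\langle Hu,u\rangle.$$
Hence $rr^T\preceq2[f(y)-\ell_x(y)]H$. So the term added in (2.6) has the form $H^{1/2}ww^TH^{1/2}$ with $\|w\|\le1$.

In an eigenbasis of $H$, the diagonal entries of $M$ are therefore $L+\theta_i\lambda_i$, where $\theta_i\ge0$ and $\sum_i\theta_i\le j$. Use Hadamard's inequality and the bound $1+\theta t\le\max\{1,4t\}(1+\theta/4)$. We get
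$$j\ln2\le\sum_i\ln(1+\theta_i\lambda_i/L)\le D(L/4)+j/4.$$
Finally, $\ln2-\frac14>\frac13$. □

## 3 Volumetric model of the simple term

Fix an integer $k\ge1$, numbers $L,\eta>0$, a point $c\in\operatorname{dom}\Psi$, and a matrix $M\succeq LI$. Put
$$\delta=\eta/k,\qquad\tau=k/L,\qquad\sigma^2=\eta\tau.\tag{3.1}$$
A *bundle* is a finite list of pairs $(z_j,p_j)$ with $z_j\in\operatorname{dom}\Psi$, containing $(c,c)$. It defines a lower model of the conjugate function $\Psi^*$:
$$P(u)=\max_j\{\langle u,z_j\rangle-e_j\},\qquad e_j=\Psi(z_j)+\tfrac1{2\tau}\|z_j-p_j\|^2.$$
We raise this model by the cost of inscribing an ellipsoid in its epigraph. In the notation (2.1), let
$$\omega(\Sigma)=\tfrac12\ln\frac{\det(\delta M)}{\det S}-\ln\frac h\delta,$$
and define
$$\hat P(u)=\inf_{t,\Sigma}\big\{t+\delta\,\omega(\Sigma):\ \mathcal E((u,t),\Sigma)\subseteq\operatorname{epi}P,\ \ S\preceq\delta M\big\}.\tag{3.2}$$
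The inclusion in (3.2) is equivalent to
$$t\ge\langle u,z_j\rangle-e_j+\big(\|z_j-a\|_S^2+h^2\big)^{1/2}\quad\text{for all }j.\tag{3.3}$$
The objective and the constraints of (3.2) are jointly convex in $(u,t,\Sigma^{1/2})$, so $\hat P$ is convex. Our model of $\Psi$ is its conjugate,
$$\hat\Psi(x)=\sup_u\{\langle u,x\rangle-\hat P(u)\}.$$

**Lemma 4.**

1. *The function $\hat P$ is finite, and $\hat\Psi(c)\le\Psi(c)$.*
2. *The function $\hat\Psi$ does not increase when the bundle is extended or $M$ is increased.*
3. *Let all $p_j$ belong to $\{v_0,\dots,v_J\}$ with $v_0=c$, and let $\Gamma$ be as in Lemma 2. Then, for all $x$,*
$$\Psi(x)\le\hat\Psi(x)+\tfrac52\eta+\tfrac\delta2\ln\det(M/L)+\tfrac\delta2\ln\det\Gamma.\tag{3.4}$$

**Proof:** 1. Problem (3.2) is feasible. Its feasible points satisfy $t\ge P(u)+h$ and $\delta\omega\ge-h$. Hence $\hat P(u)\ge P(u)\ge\langle u,c\rangle-\Psi(c)$.

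2. Extending the bundle shrinks the feasible set of (3.2). Now let $M'\succeq M$, and take an ellipsoid that is feasible for $M'$. Let $\gamma_i'$ and $\gamma_i$ be the ordered eigenvalues of $S$ relative to $\delta M'$ and $\delta M$. Then $\gamma_i'\le\min\{\gamma_i,1\}$. So clipping gives an ellipsoid that is feasible for $M$, has the same center, and has no larger $\omega$. In both cases $\hat P$ does not decrease.

3. Choose $a=c$, $h=\delta$ and $S=\delta L\,\Gamma^{-1}\preceq\delta M$. We have $\|p_j-c\|_{\Gamma^{-1}}\le\sigma$ and $\delta L=\eta/\tau$. Therefore
$$\|z_j-c\|_S\le\sqrt{\eta/\tau}\,\big(\|z_j-p_j\|+\sigma\big)\le\tfrac1{2\tau}\|z_j-p_j\|^2+\tfrac32\eta.$$
Thus (3.3) holds with $t=\Psi^*(u)+\frac52\eta$ whenever this value is finite. For our choice, $2\omega=\ln\det(M/L)+\ln\det\Gamma$. So $\hat P-\Psi^*$ is bounded above by the constant in (3.4), and it remains to take conjugates. □

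Now we couple this model with $f$. For two points $\bar x$ and $y$, put
$$Q(u)=\max_{p\in\{\bar x,y\}}\Big\{\tfrac12\|u+\nabla f(p)\|^2_{M^{-1}}-\langle u,p\rangle-f(p)\Big\},$$
and consider the *master problem*
$$m=-\min_u\{Q(u)+\hat P(u)\}.\tag{3.5}$$
Regarded as a problem in $(u,t,\Sigma)$, it has compact level sets. This follows from strong convexity of $Q$ and from (3.3) for the pair $(c,c)$. Let $(u,t,\Sigma)$ be a solution. Since $Q$ and $\hat P$ are finite, there is a point $x_+$ with
$$x_+\in\partial\hat P(u),\qquad-x_+\in\partial Q(u).\tag{3.6}$$
Computing $m$, $u$ and $x_+$ requires only stored data.

**Lemma 5.**

1. *We have $m\le f(\bar x)+\hat\Psi(\bar x)$.*
2. *If $(x_+,\bar x)$ and $(x_+,y)$ are consistent with $M$, then $f(x_+)+\hat\Psi(x_+)\le m$.*
3. *If a pair with $\langle u,z\rangle-e>\hat P(u)$ is added to the bundle, then $m$ decreases by more than $\delta/50$.*

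**Proof:** The first claim follows from $Q(u)\ge-\langle u,\bar x\rangle-f(\bar x)$.

For the second, let $g=\nabla f(x_+)$. The two consistency conditions say exactly that $Q(-g)\le\langle g,x_+\rangle-f(x_+)$. By (3.6), $Q(-g)\ge Q(u)+\langle x_+,g+u\rangle$. Hence
$$f(x_+)\le-Q(u)-\langle u,x_+\rangle.$$
Add the equality $\hat\Psi(x_+)=\langle u,x_+\rangle-\hat P(u)$.

For the third, note that
$$\hat P(u)=t+\delta\omega(\Sigma)\ge t-\delta\ln(h/\delta)\ge t-h/2.$$
So the point $(u,t-h/2)$ of $\mathcal E((u,t),\frac14\Sigma)$ lies outside the new epigraph. Apply Lemma 1 with $K$ the old epigraph, $G=\delta M$, and $q(u,t)=(Q(u)+t)/\delta$. The objective of (3.5) equals $\delta J$ up to a constant. □

## 4 Accelerated scheme with two bundles

In this section $\phi$ is strongly convex with a known parameter $\nu>0$. We are given a point $c$ and a number $\Delta>0$ with $\phi(c)-\phi^*\le\Delta$. The goal is a point with error at most $\frac34\Delta$. For a trial integer $k\ge1$, we use (3.1) with
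$$\eta=\Delta/48,\qquad L=k^2\nu/96.$$
Then
$$\|x^*-c\|^2\le2\Delta/\nu=k\sigma^2.\tag{4.1}$$

For a polyhedron $K\subseteq\mathbb R^n$, define
$$V(K)=\min_{v,\Sigma}\Big\{\frac{\|v-c\|^2}{2\sigma^2}-\frac12\ln\det\frac{\Sigma}{\sigma^2}:\ \mathcal E(v,\Sigma)\subseteq K,\ \Sigma\preceq\sigma^2I\Big\},$$
with $V(K)=+\infty$ if $K$ has no interior. The optimal $v$ is unique by (2.2). We call it the *center* of $K$.

> **Contraction scheme $\mathcal C(c,\Delta,\nu,k)$**  (4.2)
>
> **Initial settings:** $\bar x=c$, $F=\phi(c)$, $M=LI$, $K=\mathbb R^n$, bundle $\{(c,c)\}$.
>
> **Iteration:**
>
> 1. If $F\le\phi(c)-34\eta$, return $\bar x$. If $V(K)>k$, return $c$.
> 2. Let $v$ be the center of $K$, and $y=\bar x+\frac1k(v-\bar x)$. Call the oracle of $f$ at $y$. Find $m$, $u$, $x_+$ from (3.5) and (3.6).
> 3. If $m\le F-\delta/50$, call the oracle of $f$ at $x_+$ and make one of two steps.
>    - **(a)** If $(x_+,\bar x)$ and $(x_+,y)$ are consistent with $M$, set $\bar x:=x_+$ and $F:=F-\delta/50$.
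>    - **(b)** Otherwise apply (2.6) to an inconsistent pair. If this is update number $k+1$, report *failure*.
> 4. If $m>F-\delta/50$, compute $z=\operatorname{prox}_{\tau\Psi}(v+\tau u)$ and $e=\Psi(z)+\frac1{2\tau}\|z-v\|^2$, and make one of two steps.
>    - **(c)** If $\langle u,z\rangle-e>\hat P(u)$, add $(z,v)$ to the bundle.
>    - **(d)** Otherwise put $s=\nabla f(y)+u+(v-z)/\tau$ and $K:=K\cap\{x:\langle s,x-v\rangle\le0\}$. If $s=0$, set $K:=\emptyset$.

An iteration makes at most two calls of $f$ and one call of $\Psi$. By Lemma 4(1), Lemma 4(2) and Lemma 5(2), the scheme maintains the relation
$$f(\bar x)+\hat\Psi(\bar x)\le F.\tag{4.3}$$
We show first that step (d) makes a deep cut.

**Lemma 6.** *At every step (d),*
$$\langle s,v-x^*\rangle>F-\phi^*-\tfrac\eta{50}+\tfrac k4\|s\|^2_{M^{-1}}.\tag{4.4}$$

**Proof:** Put $g=\nabla f(y)$, and consider the affine function
$$A(x)=\ell_y(x)+\langle u,x\rangle-\hat P(u).$$
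By convexity of $f$ and (4.3), $A(\bar x)\le F$. By the definition of $Q$, $A(y)\ge m+\frac12\|u+g\|^2_{M^{-1}}$. Since $v=ky-(k-1)\bar x$ and $m>F-\delta/50$, we obtain
$$A(v)>F-\tfrac\eta{50}+\tfrac k2\|u+g\|^2_{M^{-1}}.\tag{4.5}$$

The vector $\xi=u+(v-z)/\tau$ belongs to $\partial\Psi(z)$. So $\ell(x)=\ell_y(x)+\Psi(z)+\langle\xi,x-z\rangle$ is an affine minorant of $\phi$ with gradient $s=g+\xi$. The test in (c) has failed, and $M\succeq LI$. Therefore
$$\begin{aligned}\ell(v)&=\ell_y(v)+\langle u,v\rangle+(e-\langle u,z\rangle)+\tfrac\tau2\|\xi-u\|^2\\&\ge A(v)+\tfrac k2\|\xi-u\|^2_{M^{-1}}.\end{aligned}$$
Combine this with (4.5) and with $\|s\|^2_{M^{-1}}\le2\|u+g\|^2_{M^{-1}}+2\|\xi-u\|^2_{M^{-1}}$. It remains to use $\langle s,v-x^*\rangle=\ell(v)-\ell(x^*)\ge\ell(v)-\phi^*$. □

**Lemma 7.** *The scheme (4.2) makes at most $3500k$ iterations. Unless it reports failure, it returns a point $x$ with $\phi(x)-\phi^*\le\frac34\Delta$.*

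**Proof:** Let $v_0=c,v_1,\dots,v_J$ be the centers of the successive sets $K$ with $V(K)\le k$. Initially $V=0$. After a step (d), the old center is not interior to the new set. Apply Lemma 1 with $G=\sigma^2I$ and $q(v)=\|v-c\|^2/(2\sigma^2)$, and sum over these steps. We get
$$J\le50k,\qquad\sum_{i=1}^J\|v_i-v_{i-1}\|^2\le4k\sigma^2.\tag{4.6}$$

*Number of iterations.* There are at most $1700k$ steps (a), $k+1$ steps (b), and $50k+1$ steps (d). At a step (c), we have $m\le F$ by Lemma 5(1) and (4.3). This step does not change $\bar x$, $F$, $M$ or $K$, so the next iteration has the same $y$ and $Q$. By Lemma 5(3), that iteration is of type (a) or (b). Hence there are at most $1701k+1$ steps (c), and at most $3500k$ iterations in total.

*The scheme returns $\bar x$.* There were at most $k$ updates, so $\ln\det(M/L)\le k\ln2$. By Lemma 2 and (4.6), $\ln\det\Gamma\le(50\ln2+2)k$. Thus (3.4) gives $\Psi\le\hat\Psi+22\eta$. In view of (4.3),
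$$\phi(\bar x)\le F+22\eta\le\phi(c)-12\eta\le\phi^*+\tfrac34\Delta.$$

*The scheme returns $c$.* Suppose that $\phi(c)-\phi^*>\frac34\Delta=36\eta$. Then $F>\phi^*+2\eta$ at every step (d). By (4.4),
$$\langle s,v-x^*\rangle>\eta+\tfrac k4\|s\|^2_{M^{-1}}\ge\sqrt{k\eta}\,\|s\|_{M^{-1}}.$$
In particular, $s\ne0$. Since $M$ only grows, the same inequality holds with the final $M$. Hence $K$ contains $\mathcal E(x^*,k\eta M^{-1})$, and $k\eta M^{-1}=\sigma^2LM^{-1}\preceq\sigma^2I$. Using (4.1), we obtain
$$V(K)\le\tfrac k2+\tfrac12\ln\det(M/L)<k.$$
This contradicts the stopping rule. □

Denote by $\mathcal C(c,\Delta,\nu)$ the procedure that runs (4.2) with $k=1,2,4,\dots$ until a point is returned.

**Theorem 1.** *Let $\phi$ be strongly convex with parameter $\nu>0$, and let $\phi(c)-\phi^*\le\Delta$ with $\Delta>0$. Then $\mathcal C(c,\Delta,\nu)$ returns a point with error at most $\frac34\Delta$. For every curvature bound of $f$, it makes at most $C\kappa(\nu)$ calls of each oracle.*

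**Proof:** Choose $L'$ with $\sqrt{L'/\nu}+D(L')\le\kappa(\nu)$. If $k\ge20\kappa(\nu)$, then $L/4=k^2\nu/384\ge L'$. By Lemma 3, the number of updates is then at most $3D(L')<k$, so there is no failure. The trial values of $k$ therefore sum to less than $80\kappa(\nu)$. Apply Lemma 7. □

## 5 Minimization strategies

We return to the general problem (1.1). Neither $R$ nor the target accuracy is known. As in [1], we follow the regularized objectives
$$\phi_\nu(x)=\phi(x)+\tfrac\nu2\|x-x_0\|^2$$
with decreasing $\nu$. The quadratic term is attached to $\Psi$. Then $f$ is unchanged, and a proximal step for the new simple term costs one call of $\Psi$.

The input consists of $x_0$, an estimate $L_0\in(0,L_f]$, and a number $\mu\in[0,L_f]$ such that $\phi$ is $\mu$-strongly convex. The value $\mu=0$ is always allowed. A *contraction* means replacing $(\bar x,\Delta)$ by $(\mathcal C(\bar x,\Delta,\nu),\frac34\Delta)$.

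> **Method $\mathcal M(x_0,L_0,\mu)$**  (5.1)
>
> **Start.** Find the first $\nu\in\{L_0,2L_0,4L_0,\dots\}$ for which $\bar x=\operatorname{prox}_{\Psi/\nu}(x_0-\frac1\nu\nabla f(x_0))$ satisfies
> $$f(\bar x)\le\ell_{x_0}(\bar x)+\tfrac\nu2\|\bar x-x_0\|^2.$$
> Set $\Delta=\frac\nu2\|\bar x-x_0\|^2$. If $\Delta=0$, stop.
>
> **Stage.** Set $\Delta:=5\Delta+2\nu\|\bar x-x_0\|^2$.
>
> - If $\nu>\mu$, set $\nu:=\nu/2$, apply twelve contractions to $\phi_\nu$, and begin the next stage.
> - If $\nu\le\mu$, apply contractions to $\phi$, with parameter $\mu$, from now on.
>
> The output at any moment is the best point $\bar x$ produced so far.

The start is the gradient iteration of [14]. It ends with $\nu\le2L_f$ after at most
$$N_0=3+\log_2(L_f/L_0)$$
calls of each oracle. If $\Delta=0$, then $x_0$ is optimal.

**Lemma 8.** *At the beginning of every stage,*
$$\phi_\nu(\bar x)-\min\phi_\nu\le\Delta\le2\nu R^2,\qquad\phi(\bar x)-\phi^*\le\tfrac52\nu R^2.\tag{5.2}$$
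*The redefined $\Delta$ is at most $30\nu R^2$, and it bounds the error of $\bar x$ for the next objective.*

**Proof:** The last inequality in (5.2) follows from the first two, since $\min\phi_\nu\le\phi^*+\frac\nu2R^2$.

At the start, $\bar x$ minimizes the $\nu$-strongly convex function $\ell_{x_0}+\Psi+\frac\nu2\|\cdot-x_0\|^2$. This function is at most $\phi_\nu$, and its minimum is at least $\phi(\bar x)$. Hence
$$\phi(\bar x)+\tfrac\nu2\|x-\bar x\|^2\le\phi_\nu(x)\quad\text{for all }x.\tag{5.3}$$
So $\phi_\nu(\bar x)-\min\phi_\nu\le\Delta$. Taking $x=x^*$, we get $\|\bar x-x^*\|\le R$, and therefore $\Delta\le2\nu R^2$.

Now assume (5.2). Let $x_\nu$ minimize $\phi_\nu$, and put $r=\|x_\nu-x_0\|$. Then $r\le R$ and $\|\bar x-x_\nu\|^2\le2\Delta/\nu$. Let $\tilde\phi$ be the next objective, that is, $\phi_{\nu/2}$ if $\nu>\mu$ and $\phi$ otherwise. In both cases $\tilde\phi\le\phi_\nu$. We also have
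$$\phi_\nu(x)\ge\phi_\nu(x_\nu)+\tfrac{\nu+\mu}2\|x-x_\nu\|^2,\qquad\|x-x_0\|^2\le2\|x-x_\nu\|^2+2r^2.$$
In both cases these give $\min\tilde\phi\ge\min\phi_\nu-\nu r^2$. Consequently,
$$\tilde\phi(\bar x)-\min\tilde\phi\le\Delta+\nu r^2\le5\Delta+2\nu\|\bar x-x_0\|^2\le13\Delta+4\nu R^2\le30\nu R^2.$$
Since $30\,(3/4)^{12}<1$, twelve contractions restore (5.2) for $\nu/2$. □

For $0<\nu\le L_f$, define
$$\bar\kappa(\nu)=\sum_{j\ge0:\ 2^j\nu\le L_f}\kappa(2^j\nu).$$

**Theorem 2.** *Let $0<L_0\le L_f$, and let $H$ be any curvature bound of $f$.*

1. *For $0<\epsilon\le L_fR^2$, the method $\mathcal M(x_0,L_0,0)$ reaches accuracy $\epsilon$ after at most*
$$N_0+C\,\bar\kappa(\epsilon/R^2)\tag{5.4}$$
*calls of each oracle.*
2. *Let $\phi$ be strongly convex with parameter $\mu\in(0,L_f]$. For $\epsilon>0$, the method $\mathcal M(x_0,L_0,\mu)$ reaches accuracy $\epsilon$ after at most*
$$N_0+C\,\bar\kappa(\mu)+C\,\kappa(\mu)\ln_+\frac{\mu R^2}{\epsilon}\tag{5.5}$$
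*calls of each oracle.*

**Proof:** 1. Put $\nu_*=\epsilon/R^2$. By (5.2), it suffices to continue until $\nu\le\frac25\nu_*$. The parameters used in the contractions are at most $L_f$. Listed from the last to the first, the $j$th of them ($j\ge0$) exceeds $2^j\nu_*/5$. By Theorem 1, the corresponding stage costs at most $C\kappa(2^j\nu_*)$ calls. At most three of these indices have $2^j\nu_*>L_f$, and each of them costs at most $C\kappa(\nu_*)$. Summing, we obtain (5.4).

2. In the same way, reaching $\nu\le\mu$ costs at most $N_0+C\bar\kappa(\mu)$ calls. At that moment $\Delta\le30\mu R^2$ by Lemma 8. Each further contraction costs at most $C\kappa(\mu)$ calls and multiplies $\Delta$ by $\frac34$. □

**Corollary 1.** *Suppose that some curvature bound satisfies $\lambda_i\le\Lambda i^{-\beta}$ for all $i$, where $\beta\ge0$. After $N\ge2N_0$ calls of each oracle, the output of $\mathcal M(x_0,L_0,0)$ satisfies (1.3). Under the assumptions of Theorem 2(2), accuracy $\epsilon$ is reached after at most*
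$$N_0+C_\beta\Big(\frac\Lambda\mu\Big)^{\frac1{2+\beta}}\Big(1+\ln_+\frac{\mu R^2}\epsilon\Big)\tag{5.6}$$
*calls of each oracle. If $\operatorname{tr}H\le\Lambda$, both statements hold with $\beta=1$.*

**Proof:** Let $\nu\le L_f$ and $t=(\Lambda/\nu)^{1/(2+\beta)}\ge1$. For $L=\nu t^2=\Lambda t^{-\beta}$, we have
$$D(L)\le\beta\sum_{i\le t}\ln(t/i)\le\beta t.$$
So $\kappa(\nu)\le(2+\beta)t$. Summing a geometric series gives $\bar\kappa(\nu)\le C_\beta t$. Now (5.6) follows from (5.5).

To obtain (1.3), choose $\epsilon=C_\beta\Lambda R^2/N^{2+\beta}$ with $C_\beta$ so large that the second term of (5.4) is at most $N/2$. This works if $\epsilon\le L_fR^2$. Otherwise the starting step already suffices, since (5.3) gives $\phi(\bar x)-\phi^*\le L_fR^2$. Finally, $\lambda_i\le\operatorname{tr}H/i$. □

**Remark 1.** For $H=L_fI$ and $\mu\le L_f$, Corollary 1 reproduces the orders of both bounds in Theorem 6 of [14]. For $\beta>0$ it improves their exponents, with the same two oracles. The price is a larger constant and the solution of two determinant maximization problems per iteration. We make no claim about running time.

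## 6 Lower complexity bounds

Neither oracle can be used less often, even if the other one is free. The proof uses the resisting oracle of [13]. In its second part, a chain is split between the two terms, as in [18].

**Theorem 3.** *Let $H\succeq0$, $R>0$, $N\ge1$, $n\ge4N+4$ and $x_0=0$. Consider a deterministic method that knows $H$ and $R$, in either of the following situations:*

1. *it knows $\Psi$ completely and makes at most $N$ calls of $f$;*
2. *it knows $f$ completely and makes at most $N$ calls of $\Psi$.*

*Then there is a problem (1.1) with curvature bound $H$ and a solution of norm $R$ on which the output $x$ satisfies*
$$\phi(x)-\phi^*\ge\frac{\lambda_{2N+2}\,R^2}{8(N+1)^2}.\tag{6.1}$$

**Proof:** Put $\lambda=\lambda_{2N+2}$ and $\gamma=R/\sqrt{N+1}$. Let $E_1$ be spanned by the first $2N+2$ eigenvectors of $H$, let $\Pi_1$ be the orthogonal projector onto it, and let $E_2=E_1^\perp$. Then $\lambda\Pi_1\preceq H$.

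We may assume that exactly $N$ queries $x^1,\dots,x^N$ are made, and we write $x^{N+1}$ for the output. After seeing $x^t$, choose unit vectors $a_t\in E_1$ and $b_t\in E_2$ orthogonal to $x^1,\dots,x^t$ and to all vectors chosen earlier. This imposes at most $2N+1$ conditions in each subspace, so it is possible.

1. Take $\Psi=0$ and
$$f(x)=\frac\lambda8\Big[(\gamma-\langle a_1,x\rangle)^2+\sum_{i=1}^N\langle a_i-a_{i+1},x\rangle^2\Big].$$
Then $\nabla^2f\preceq\lambda\Pi_1$, and $f$ vanishes at $x^*=\gamma\sum_ia_i$. The answer at $x^t$ depends only on $a_1,\dots,a_t$, so the construction is consistent. At the output, the $N+1$ quantities being squared sum to $\gamma$. Hence $f(x^{N+1})\ge\lambda\gamma^2/(8(N+1))$.

2. Take $f(x)=\frac\lambda2\|\Pi_1x\|^2$. Define
$$w_1=a_1+b_1,\qquad w_{i+1}=a_{i+1}+b_{i+1}+a_i-b_i,\quad1\le i\le N.$$
These vectors are mutually orthogonal. Let $\Psi$ be the indicator of the affine set
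$$\{x:\ \langle w_1,x\rangle=\gamma,\ \ \langle w_i,x\rangle=0\ \text{ for }2\le i\le N+1\}.$$
The point $x^*=\gamma\sum_ib_i$ is feasible, and $\phi(x^*)=0$. We have $\langle w_i,x^t\rangle=0$ for $i>t$. So the projection of $x^t$ and the value $\Psi(x^t)$ depend only on $w_1,\dots,w_t$, and the construction is consistent.

If the output is infeasible, (6.1) is trivial. Otherwise, summing the constraints gives $2\sum_{i\le N}\langle a_i,x^{N+1}\rangle=\gamma$. Hence $f(x^{N+1})\ge\lambda\gamma^2/(8N)$. □

For $\lambda_i=\Lambda i^{-\beta}$, the bound (6.1) matches (1.3) up to a factor depending only on $\beta$. For $H=\Lambda\Pi_1/(2N+2)$, it shows that the rate $\operatorname{tr}H\cdot R^2/N^3$ is also optimal.

For an arbitrary spectrum, a logarithmic gap remains. Put $\nu=\epsilon/R^2\le L_f$. Suppose that some deterministic method reaches accuracy $\epsilon$ on the whole class with $N\ge1$ calls of one of the oracles. By Theorem 3, either $n<4N+4$ or $\lambda_{2N+2}\le8(N+1)^2\nu$. In both cases, the choice $L=8(N+1)^2\nu$ in (1.4) gives $\kappa(\nu)\le CN(1+\ln(\lambda_1/\nu))$. Therefore
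$$\bar\kappa(\nu)\le CN\big(1+\ln(\lambda_1/\nu)\big)^2.$$
Thus, apart from $N_0$, the bound (5.4) is optimal for each oracle up to this squared logarithm, for every $H$ and in every dimension. We leave open whether this factor can be removed for exponentially decaying spectra, and we do not prove a lower bound matching (5.6).
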